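# AN INTEGRAL TEST FOR THE NEIGHBOR-TYPE REGRESSION FUNCTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of the iterated logarithm for the Yang–Stute estimator of $m(x)=E(Y|X=x)$ is sharpened to an exact test for upper and lower classes, with a truncated standard deviation as norming. The test holds at almost every point of positive conditional variance when $X$ has a continuous distribution and the kernel is compactly supported and Lipschitz, with a derivative of bounded variation. No smoothness of $m$ and no regularity of the bandwidths $h_n\to0$ is assumed. We require $\liminf nh_n/(\log\log n)^3>0$ and a tail condition on $Y$, which for $h_n=n^{-\beta}$, $0<\beta<1$, is just $EY^2<\infty$. The test also gives the exact iterated logarithm constant for irregular bandwidths. Examples show that the exponent 3 cannot be lowered and that continuity of the kernel cannot be dropped.

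## § 1. Introduction and Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. pairs of real random variables with $E|Y|<\infty$, and let $m(x)=E(Y|X=x)$. Denote by $F$ the distribution function of $X$ and by $F_n$ its empirical counterpart. Write $L_n=\log\log n$ for $n\ge16$.

For the Nadaraya–Watson estimator of $m$, a law of the iterated logarithm (LIL) at a fixed point was proved by Härdle [12]. Hall [11] treated a given design under finite variance. General LILs for local empirical processes and triangular arrays are due to Deheuvels and Mason [5], Einmahl and Mason [7] and Arcones [1].

Yang [18] replaced distances by ranks. For a kernel $K$ and bandwidths $h=h_n$, his estimator and its ratio form are

$$m_n(x)=\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac{F_n(x)-F_n(X_i)}h\Big),\qquad \hat m_n(x)=\frac{nh\,m_n(x)}{\sum_{i=1}^nK((F_n(x)-F_n(X_i))/h)}.$$

Stute [17] proved asymptotic normality. Horváth and Yandell [14] obtained a functional LIL for the associated conditional empirical process, and Portier [16] gives weak limits and finite-sample bounds for related nearest neighbor processes. The closest result to ours is Theorem 1 of Hong [13]. Put

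$$\tilde m_n(x_0)=h^{-1}E\Big[YK\Big(\frac{F(x_0)-F(X)}h\Big)\Big],\qquad \sigma^2=\operatorname{Var}(Y|X=x_0)\int K^2 .$$

For continuous $F$ and a smooth kernel vanishing at $\pm1$, that theorem states that for a.e. $x_0\,(F)$

$$\limsup_{n\to\infty}\pm(nh/2L_n)^{1/2}(m_n(x_0)-\tilde m_n(x_0))=\sigma\quad\text{a.s.}\tag1$$

Its hypotheses are:

(H1) $h\to0$ and $nh^3/L_n\to\infty$;

(H2) $h_j/h_n\to1$ as $n\to\infty$ and $j/n\to1$;

(H3) $\sum (h/L_n)E[Y^2;|Y|\ge a_n]<\infty$ for some $a_n=o((nL_n/h)^{1/2}(\log n)^{-2})$.

An LIL does not decide whether a boundary asymptotic to $\sigma\sqrt{2L_n}$ is crossed infinitely often. For partial sums this is settled by the test of Kolmogorov, Erdős [8] and Feller [9]; see also Bai [2] and Einmahl [6]. We know of no published test of this kind for $m_n$.

In this paper we prove one. Condition (H2) is removed, and (H1) and (H3) are much weakened. For monotone bandwidths the test takes the classical form. In general it depends on the path of $(\log n,\log(1/h_n))$ in the plane. Without (H2) the constant in (1) can be any number in $[\sigma,\sqrt2\sigma]$, and we determine it. We also show that the final Corollary of [13], which allows discontinuous kernels, is false as stated.

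Norming by a truncated variance is Feller's idea. The spacing $1/L_n$ in logarithmic time and the second moment argument come from the classical proofs, and the expansion in the ranks follows [17] and [13]. The main new steps are a linearization with error $O((nhL_n)^{-1/2})$ that needs no smoothness of $m$, and a discretization valid for arbitrary bandwidth sequences.

## § 2. The Integral Test and Sharp Pointwise Rates

Throughout, $F$ is continuous. Except in Theorem 4(b), the kernel satisfies

(K) $K$ is Lipschitz on $\mathbb R$, vanishes outside $(-1,1)$, is not identically zero, and $K'$ has a version of bounded variation.

This covers the triangular and Epanechnikov kernels. It also covers the kernels of [13] with bounded $K''$, a boundedness that the proofs there use. Put $W(t)=K(-t)$, and take $W'$ right-continuous.

**Squares and cells.** Represent the $n$-th estimator by the point $P_n=(\log n,\log(1/h_n))$. For integers $a,b$, the *square* $(a,b)$ is $(a-1,a]\times[b,b+1)$. Let $\mathcal D$ be the set of squares containing some $P_n$. Fix $A>0$ and attach to each square the numbers

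$$N=e^a,\quad H=e^{-b},\quad k=NH,\quad L=\log a,\quad \tau=Ak^{1/2}L^{-3/2}.$$

If $P_n$ lies in the square, then $k\asymp nh_n$ and $L=L_n+o(1)$.

Divide each square into congruent half-open *cells* of width $1/\lceil L\rceil$ and height $1/\lceil\sqrt L\rceil$. For a positive sequence $\phi_n$ and a cell $Q$ containing some $P_n$, let $\phi_Q=\min\{\phi_n:P_n\in Q\}$. Summing over these visited cells, set

$$\Sigma(\phi)=\sum_Qp(\phi_Q),\qquad p(x)=x^{-1}e^{-x^2/2}.$$

**The norming.** Put $U=F(X)$, $u_0=F(x_0)$, $V=U-u_0$ and $\chi(v,w)=\mathbf1\{v\le w\}-\mathbf1\{v\le0\}$. In a given square let $\bar Y=Y\mathbf1\{|Y|\le\tau\}$ and $\bar S(u)=E(\bar Y|U=u)$. Conditional moments given $U=u$ are taken to be zero off $[0,1]$. Define

$$\zeta_h(v)=\int\bar S(u_0+ht)W'(t)\chi(v,ht)\,dt,\qquad \psi_h=\bar YW(V/h)+\zeta_h(V).$$

The term $\zeta_h$ accounts for the randomness of the ranks. Using the square that contains $P_n$, let $s_n^2=h_n^{-1}\operatorname{Var}\psi_{h_n}$. Finally, put $\kappa(t)=tE[|Y|;|Y|>t]$.

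**Theorem 1.** *Suppose that $F$ is continuous, that (K) holds, and that*

i) $h_n\to0$ *and* $\liminf nh_n/L_n^3>0$;

ii) $EY^2<\infty$ *and* $\sum_{\mathcal D}(\kappa(\tau)+\kappa(L\tau))<\infty$.

*Let $\phi_n>0$ satisfy $\liminf\phi_n/\sqrt{L_n}>0$. Then for a.e. $x_0\,(F)$ we have $s_n\to\sigma$, and the following hold. If $\sigma>0$, then for either sign*

$$P\{\pm(nh)^{1/2}(m_n(x_0)-\tilde m_n(x_0))>s_n\phi_n\ \text{i.o.}\}=\begin{cases}0,&\Sigma(\phi)<\infty,\\ 1,&\Sigma(\phi)=\infty.\end{cases}\tag2$$

*If $\sigma=0$, then $(nh/L_n)^{1/2}(m_n(x_0)-\tilde m_n(x_0))\to0$ a.s. If $K_0=\int K\ne0$, both assertions also hold with $K_0\hat m_n$ in place of $m_n$.*

The exceptional set of points may depend on $(h_n)$ and $(\phi_n)$. Given i), condition ii) holds in each of the following cases.

1) $Y$ is bounded and $A$ is large enough.
2) $EY^2<\infty$ and $h_n$ is regularly varying with index in $(-1,0]$.
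3) $EY^2\log(1+|Y|)<\infty$ and $nh_n\ge n^\varepsilon$ for some $\varepsilon>0$.
4) $E|Y|^q<\infty$ and $nh_n\ge(\log n)^\beta$, where $\beta>0$ and $q>2+2/\beta$.

In case 1) the terms of the series eventually vanish. In general the series equals $E[|Y|\sum t\mathbf1\{t<|Y|\}]$, where $t$ runs through the numbers $\tau$ and $L\tau$. In cases 2), 3) and 4), an interval $(y,ey]$ contains respectively $O(1)$, $O(\log y)$ and $O(y^{2/\beta+o(1)})$ of these numbers, which gives the claim.

Under (H1) and (H3) we have $h_n\ge n^{-1/3}$ and $a_n\le n^{2/3}$ eventually. Hence $E|Y|^q<\infty$ for all $q<3$, so the setting of [13] falls under case 3).

We draw two consequences before proving Theorem 1 in § 3.

**Theorem 2.** *In Theorem 1, suppose also that $\phi_n$ is eventually nondecreasing and that*

$$\sum_{j<n}|\log(h_{j+1}/h_j)|=O(\log n).\tag3$$

*Condition (3) holds if $h_n$ is nonincreasing or $nh_n$ is nondecreasing. Then $\Sigma(\phi)$ may be replaced in (2) by*

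$$\sum_n n^{-1}\phi_ne^{-\phi_n^2/2}.\tag4$$

*In particular, for $\phi_n^2=2L_n+c\log L_n$ the probability in (2) is $0$ if $c>3$ and $1$ if $c\le3$.*

**Theorem 3.** *Suppose that $F$ is continuous and that (K), i) and ii) hold. Let*

$$\alpha=\inf\Big\{s:\sum_{(a,b)\in\mathcal D}a^{-s}<\infty\Big\}.$$

*Then $1\le\alpha\le2$, and for a.e. $x_0\,(F)$*

$$\limsup_{n\to\infty}\pm(nh/2L_n)^{1/2}(m_n(x_0)-\tilde m_n(x_0))=\sqrt\alpha\,\sigma\quad\text{a.s.}$$

*The same holds for $K_0\hat m_n$ if $K_0\neq0$. Under (H2), $\alpha=1$.*

*Proof of Theorems 2 and 3.* By i), each large $a$ occurs in at least one and at most $a+1$ squares of $\mathcal D$. Each of these contains between $1$ and $O(L^{3/2})$ visited cells. For $\phi_n=(2sL_n)^{1/2}$ we have $p(\phi_Q)\asymp L^{-1/2}a^{-s}$. Thus $\Sigma(\phi)$ converges for $s>\alpha$ and diverges for $0<s<\alpha$. Under (H2), each $a$ occurs in a bounded number of squares. Theorem 3 follows by applying Theorem 1 for rational $s$.

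Both $\Sigma(\phi)$ and (4) converge for $\phi_n=3\sqrt{L_n}$. Replacing $\phi_n$ by $\min(\phi_n,3\sqrt{L_n})$ therefore does not affect their convergence, and we may assume $\phi_n^2\asymp L_n$.

Number the vertical strips formed by the cells from left to right. Let $n_j$ be the first integer in strip $j$, and let $v_j$ be the variation of $\log h_n$ within that strip. The strip contains at most $2+\lceil\sqrt L\rceil v_j$ visited cells. All of them have $\phi_Q\ge\phi_{n_j}$, with equality for at least one. Ignoring finitely many terms,

$$\sum_jp(\phi_{n_j})\le\Sigma(\phi)\le2\sum_jp(\phi_{n_j})+C\sum_jv_je^{-\phi_{n_j}^2/2}.$$

By (3), $\sum_{i\le j}v_i\le C\sum_{i\le j}1/L_{n_i}$. Summation by parts then bounds the last series by $C\sum_jp(\phi_{n_j})$. The sum of $1/n$ over a strip is of exact order $1/L$. By monotonicity, $\sum_jp(\phi_{n_j})$ and (4) converge together. ∎

**Remark 1.** The dependence on the bandwidth path is real. Under case 3), the choice
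$$h_n=n^{-1/5}\exp\{-\tfrac1{10}(\log n)^{r-1}\sin^2\sqrt n\},\qquad 1\le r\le2,$$
visits of order $a^{r-1}$ squares for each $a$, so $\alpha=r$.

Even (H1)–(H3) do not determine the second term of the boundary. For $0<\gamma\le1/2$, the sequence $h_n=n^{-1/5}\exp(L_n^{-\gamma}\sin\sqrt n)$ is asymptotic to $n^{-1/5}$ and visits of order $L^{1/2-\gamma}$ cells in each strip. The critical value of $c$ in $\phi_n^2=2L_n+c\log L_n$ is then $4-2\gamma$ instead of $3$.

**Remark 2.** When $\phi_n^2\asymp L_n$, changing $\phi_n$ by $O(L_n^{-1/2})$ changes $p(\phi_Q)$ by a bounded factor. Hence in (2) one may replace $s_n$ by $\sigma$ wherever $s_n=\sigma+O(1/L_n)$. One may likewise replace $\tilde m_n(x_0)$ by $m(x_0)$ wherever their difference is $O((nhL_n)^{-1/2})$.

For example, suppose $n^{\varepsilon-1}\le h_n\le n^{-\varepsilon}$ and $E|Y|^{2+\varepsilon}<\infty$. Formula (6) below then gives $s_n=\sigma+O(n^{-\delta})$, for some $\delta>0$, at almost every point where $E(Y|U=\cdot)$ and $E(Y^2|U=\cdot)$ satisfy a Hölder condition.

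## § 3. Lemmas and Proof of Theorem 1

Besides standard inequalities, we use three published results.

**Freedman's inequality** [10]. Let $M_j$, $j\le n$, be a martingale with $M_0=0$, increments bounded by $t$, and sum of conditional variances at most $w$. Then $P\{\max_j|M_j|\ge x\}\le2\exp\{-x^2/(2w+2tx)\}$.

**The Berry–Esseen bound** [4]. Let $\eta_i$ be independent centered vectors in $\mathbb R$ or $\mathbb R^2$ whose sum has identity covariance. On every convex set, the law of the sum differs from the standard normal law by at most $C\sum E|\eta_i|^3$, with $C$ absolute.

**The Kochen–Stone lemma** [15]. If $\sum P(\Omega_j)=\infty$, then
$$P\{\Omega_j\text{ i.o.}\}\ge\limsup_n\frac{(\sum_{j\le n}P(\Omega_j))^2}{\sum_{i,j\le n}P(\Omega_i\cap\Omega_j)}.$$

Since $F$ is continuous, $U$ is uniform and $X=F^{-1}(U)$ a.s. It therefore suffices to argue for Lebesgue almost every $u_0$. In each square put

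$$J=[-2H,2H],\qquad\kappa_0(t)=tH^{-1}E[|Y|;|Y|>t,V\in J],\qquad r=\kappa_0(\tau)+\kappa_0(L\tau).$$

By Fubini's theorem, $\int_0^1\kappa_0(t)\,du_0\le4\kappa(t)$. So ii) gives

$$\sum_{\mathcal D}r<\infty\tag5$$

for a.e. $u_0$. Fix such a $u_0\in(0,1)$. We also require it to be a Lebesgue point of $E(Y|U=\cdot)$, of $E(Y^2|U=\cdot)$ and of every $G_j=E(Y^2\mathbf1\{|Y|>j\}|U=\cdot)$, $j\ge1$, with $G_j(u_0)\to0$. Almost every point qualifies. Write $m_0=E(Y|U=u_0)$ and $\sigma_0^2=\operatorname{Var}(Y|U=u_0)$.

Below, $c$ and $C$ are positive nonrandom constants that do not depend on the square. We consider only squares in $\mathcal D$ with $a$ large, and limits are taken as $a\to\infty$. The phrase "throughout the square" means for $N/e<n\le N$ and $H/e\le h\le H$. By i), $k\ge cL^3$, $\tau\ge c$ and $H\to0$. Let $\nu$ be the total variation measure of $\Gamma(t)=tW'(t)$; it is finite by (K).

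**Lemma 1.** *Uniformly for $H/e\le h'\le h\le H$:*

(a) $|\psi_h|\le C(1+|\bar Y|)\mathbf1\{|V|\le h\}$ *and* $h^{-1}\operatorname{Var}\psi_h\to\sigma^2$;

(b) $\displaystyle|\psi_h-\psi_{h'}|\le C\mathbf1\{|V|\le h\}\int_{h'}^h\Big(|\bar Y|+\int|\bar S(u_0+tz)|\,\nu(dt)\Big)\frac{dz}z$;

(c) *if $\sigma>0$, then* $1-\operatorname{corr}(\psi_h,\psi_{h'})\ge c\log^2(h/h')$.

*Proof.* For every $j$,

$$H^{-1}E[Y^2;|Y|>\tau,V\in J]\le H^{-1}E[Y^2;|Y|>j,V\in J]+jr/\tau .$$

The right side tends to $4G_j(u_0)$, so the left side tends to zero. Consequently the first two conditional moments of $\bar Y$ given $V=Ht$ converge in $L^1(-2,2)$ to those of $Y$ given $U=u_0$. Since $\bar S^2$ is dominated by the second conditional moment, $\operatorname{Var}(\bar Y|V=Ht)\to\sigma_0^2$ in $L^1(-2,2)$ as well.

The identity $W(v/h)+\int W'(t)\chi(v,ht)\,dt=0$ gives

$$\psi_h=(\bar Y-m_0)W(V/h)+\int(\bar S(u_0+ht)-m_0)W'(t)\chi(V,ht)\,dt.\tag6$$

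The integral vanishes for $|V|>h$ and tends to zero uniformly. Also $E\psi_h=O(h)$. This proves (a).

For (b), write $\zeta_h(v)=\int\bar S(u_0+w)\chi(v,w)\Gamma(w/h)\,dw/w$. Bound $|\Gamma(w/h)-\Gamma(w/h')|$ by the $\nu$-measure of the closed interval between the two arguments. Then apply Fubini's theorem and substitute $w=tz$. For the other term of $\psi_h$, use $|W(v/h)-W(v/h')|\le C\log(h/h')$.

For (c), put $\delta=\log(h/h')\in[0,1]$, $D_\delta(t)=(W(e^\delta t)-W(t))/\delta$ and $D_0=\Gamma$. These functions are uniformly bounded and depend continuously on $\delta$ in $L^2$. Each is linearly independent of $W$. For $\delta>0$ this follows by comparing supports. For $\delta=0$, the equation $tW'=\lambda W$ with $W(\pm1)=0$ would force $W=0$. By compactness, $f_\lambda(t)=W(e^\delta t)-\lambda W(t)=\delta D_\delta+(1-\lambda)W$ satisfies

$$\|f_\lambda\|_2^2\ge c(\delta^2+(1-\lambda)^2),\qquad\|f_\lambda\|_\infty^2\le C(\delta^2+(1-\lambda)^2).$$

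Conditioning on $V$, we get for every real $\lambda$

$$h^{-1}\operatorname{Var}(\psi_{h'}-\lambda\psi_h)\ge\int\operatorname{Var}(\bar Y|V=ht)f_\lambda^2(t)\,dt\ge\sigma_0^2\|f_\lambda\|_2^2-o(1)\|f_\lambda\|_\infty^2\ge c\delta^2 .$$

Minimizing over $\lambda$ gives $1-\operatorname{corr}^2\ge c\delta^2$, and (c) follows. ∎

For a function $f$ of $(V,Y)$, write $f_i=f(V_i,Y_i)$ and

$$\mathcal M(f)=\max_{n\le N}\sup_{I\subset J}\Big|\sum_{i\le n}(f_i\mathbf1\{V_i\in I\}-E[f;V\in I])\Big|,$$

where $I$ ranges over intervals. Let $\omega$ be right-continuous, of bounded variation, and zero off $[-H,H]$. Integrating against $d\omega$ shows that, for $n\le N$,

$$\Big|\sum_{i\le n}(f_i\omega(V_i)-Ef\omega(V))\Big|\le \mathrm{TV}(\omega)\,\mathcal M(f).\tag7$$

**Lemma 2.** *Let $w\ge NE[f^2;V\in J]$. Then $E\mathcal M(f)^2\le Cw$. If $|f|\le t$, then*
$$P\{\mathcal M(f)>x\}\le C\exp\{-c\min(x^2/w,x/t)\}.$$

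*Proof.* We may assume that $f=0$ for $V\notin J$. The sequence $M_n=\sup_v|\sum_{i\le n}(f_i\mathbf1\{V_i\le v\}-E[f;V\le v])|$ is a submartingale, and $\mathcal M(f)\le2\max_{n\le N}M_n$.

Symmetrize with independent signs $\epsilon_i$. Then order the $V_i$ and apply Lévy's inequality conditionally on the data. For convex increasing $\Psi\ge0$ this gives

$$E\Psi(M_{\lfloor N\rfloor})\le2E\Psi\Big(2\Big|\sum_{i\le N}\epsilon_if_i\Big|\Big).$$

For $\Psi(x)=x^2$ the right side is at most $8w$. For $\Psi(x)=e^{\lambda x}$ with $0<\lambda\le1/t$ it is at most $4e^{C\lambda^2w}$. Doob's inequalities finish the proof. ∎

Set $\mathcal M_0=\mathcal M(1)+\mathcal M(\bar Y)$. Since $\sqrt{kL}/\tau=L^2/A$, Lemma 2 gives, for each fixed $x>0$ and large $a$,

$$P\{\mathcal M_0>x\sqrt{kL}\}\le Ca^{-cx^2}.\tag8$$

There are at most $a+1$ squares for each $a$. So for a suitable $C_1$, the event $G=\{\mathcal M_0\le C_1\sqrt{kL}\}$ holds a.s. in all but finitely many squares.

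Let $R_i=n(F_n(X_i)-F_n(x_0))$. Almost surely

$$R_i=nV_i+\Delta_n(V_i),\qquad\Delta_n(v)=\sum_{j\le n}(\chi(V_j,v)-v).$$

Here $|\Delta_n|\le\mathcal M(1)$ on $J$, and $nv+\Delta_n(v)$ is nondecreasing in $v$. Thus on $G$, throughout the square,

$$W(R_i/nh)=0\ \text{ if }V_i\notin J,\qquad|R_i/nh-V_i/h|\le\theta:=C\sqrt{L/k}\ \text{ if }V_i\in J.\tag9$$

Moreover, on $G$ at most $Ck$ indices $i\le N$ have $V_i\in J$. For a function $f$ of $Y$, define

$$D(f)=\sum_{i\le n}f_iW(R_i/nh)-nE[fW(V/h)],\qquad Z=Z(n,h)=\sum_{i\le n}(\psi_h(V_i,Y_i)-E\psi_h).$$

At $h=h_n$ we have $D(Y)=nh(m_n(x_0)-\tilde m_n(x_0))$. The $\zeta_h$-part of $Z$ equals $\int\bar S(u_0+ht)W'(t)\Delta_n(ht)\,dt$. Together with (7), this gives

$$|Z|\le C\mathcal M_0.\tag{10}$$

**Lemma 3.** *Almost surely, in all but finitely many squares, $|D(\bar Y)-Z|\le C\sqrt{k/L}$ throughout the square.*

*Proof.* Work on $G$. By (9) and Lemma 1(b), both $D(\bar Y)$ and $Z$ are Lipschitz in $\log h$ with constant $Ck\tau$. Since $\tau L=A\sqrt{k/L}$, it suffices to treat a grid of at most $k+2$ values of $\log h$ with mesh at most $1/k$. Fix $h$ in this grid.

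Let $\mu=|dW'|$. For $|d|\le\theta$,

$$|W(t+d)-W(t)-dW'(t)|\le\theta\,\mu[t-\theta,t+\theta].$$

For each $|t|\le1$, at most $2nh\theta+\mathcal M(1)\le C\sqrt{kL}$ of the numbers $V_i/h$, $i\le n$, lie within $\theta$ of $t$. Integrating this count against $\mu$ shows that the Taylor remainders in $D(\bar Y)$ total at most $C\tau\theta\sqrt{kL}\le C\tau L$. With $f_i=\bar Y_iW'(V_i/h)$, we obtain

$$D(\bar Y)=\sum_{i\le n}(\bar Y_iW(V_i/h)-E\bar YW(V/h))+\frac1{nh}\sum_{i\le n}f_i\Delta_n(V_i)+O(\tau L).$$

Note that $E[f_1\chi(v,V_1)]=h\zeta_h(v)$. Put

$$g_{ij}=f_i(\chi(V_j,V_i)-V_i)-h(\zeta_h(V_j)-E\zeta_h(V)).$$

For $i\ne j$, this has conditional mean zero given either observation. The expansion becomes

$$D(\bar Y)=Z+\frac1{nh}\sum_{i,j\le n}g_{ij}+O(\tau L).\tag{11}$$

Since $|g_{ii}|\le C\tau\mathbf1\{V_i\in J\}+CH$, the diagonal contributes $O(\tau)$ to (11).

The sum $\sum_{i\ne j\le n}g_{ij}$ is a martingale in $n$. Its $n$-th increment is the conditionally centered version of

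$$f_n\Delta_{n-1}(V_n)+\Theta_{n-1}(V_n),\qquad\Theta_n(v)=\sum_{i\le n}(f_i\chi(v,V_i)-h\zeta_h(v)).\tag{12}$$

Expression (12) vanishes if $|V_n|>H$. Stop the martingale at the first $n$ for which $\mathcal M_0$, computed with indices up to $n$, exceeds $C_1\sqrt{kL}$. This changes nothing on $G$.

Apply (7) with $\omega(w)=W'(w/h)\chi(v,w)$. Up to and including the stopping time, (12) is then bounded by $C(1+|\bar Y_n|)\sqrt{kL}\,\mathbf1\{V_n\in J\}$. The stopped martingale therefore has increments at most $C\tau\sqrt{kL}$ and total conditional variance at most $Ck^2L$.

By Freedman's inequality, for $C_2\ge1$ its maximal absolute value exceeds $C_2k\sqrt{k/L}$ with probability at most

$$2\exp\{-cC_2\min(k/L^2,\sqrt{kL})\}\le2\exp(-c'C_2k^{1/3}).$$

Because $k^{1/3}\ge cL$, the sum of these bounds over the grid is at most $a^{-3}$ when $C_2$ is large. The Borel–Cantelli lemma and (11) complete the proof. ∎

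Large responses may occur in infinitely many squares. The next lemma shows that they do not matter at the times when the estimator is large.

**Lemma 4.** *There is a constant $C$ with the following property. For every $\varepsilon>0$, almost surely, in all but finitely many squares one of the inequalities*

$$|D(Y)-Z|\le C\sqrt{k/L},\qquad|D(Y)|+|Z|\le\varepsilon\sqrt{kL}$$

*holds throughout the square.*

*Proof.* Let $Y'=Y\mathbf1\{\tau<|Y|\le L\tau\}$ and $Y''=Y\mathbf1\{|Y|>L\tau\}$. Let $B'$ and $B''$ be the sums of $|Y_i'|$ and of $|Y_i''|$ over $i\le N$ with $V_i\in J$. On $G$, (7) and (9) give

$$|D(Y)-D(\bar Y)|\le C(\mathcal M(Y')+\theta B'+B''+EB'').$$

By Lemma 2 and the definition of $r$,

$$E\mathcal M(Y')^2\le CkLr,\qquad\theta EB'\le C\sqrt{kL}\,r/\tau,\qquad EB''\le A^{-1}\sqrt{kL}\,r.$$

It follows from (5) that, almost surely and uniformly throughout the square,

$$D(Y)-D(\bar Y)=o(\sqrt{kL}).\tag{13}$$

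Call a square *exceptional* if $r>L^{-2}$, or if some $i\le N$ has $V_i\in J$ and $|Y_i|>\tau$. In any other square, on $G$, only the centering terms of $D(Y)$ and $D(\bar Y)$ differ. They differ by at most $Ckr/\tau\le C\sqrt{k/L}$. Lemma 3 then gives the first inequality.

Replacing one observation by an independent copy changes $\mathcal M_0$ by at most $2(1+\tau)=o(\sqrt{kL})$. Also $NP\{V\in J,|Y|>\tau\}\le A^{-2}L^3r$. A union bound over $i$ and (8) therefore give, for each $\delta>0$,

$$P\{\text{the square is exceptional and }\mathcal M_0>\delta\sqrt{kL}\}\le C(L^2r+L^3r)a^{-c\delta^2}.$$

This is summable by (5). Hence $\mathcal M_0=o(\sqrt{kL})$ a.s. along the exceptional squares. There the second inequality follows from (10), Lemma 3 and (13). ∎

The following estimates come from Cramér's change of measure.

**Lemma 5.** *Fix $B\ge1$, and let $x$ be large in terms of $B$. Let $\Xi$ be a finite sum of independent centered variables $\eta_i$ with $|\eta_i|\le Bx^{-3}$. With constants depending only on $B$:*

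(a) *if $\operatorname{Var}\Xi\le1$, then $P\{\Xi>x+y\}\le Cp(x)e^{-xy}$ for all $y\ge0$;*

(b) *if $\operatorname{Var}\Xi=1$, then $P\{\Xi>x\}\ge cp(x)$;*

(c) *let $\Xi'=\sum\eta_i'$ be another such sum, the pairs $(\eta_i,\eta_i')$ being independent. If both variances equal $1$, $|E\Xi\Xi'|\le Bx^{-2}$ and $x/B\le x'\le Bx$, then $P\{\Xi>x,\Xi'>x'\}\le Cp(x)p(x')$.*

*Proof.* In (a) we may assume that the variance is $1$. Indeed, adding an independent sum of small symmetric variables with the missing variance reduces the probability by at most a factor $2$.

Let $\tilde P$ have density proportional to $e^{x\Xi}$. The summands remain independent under $\tilde P$. Since $\sum E|\eta_i|^3\le Bx^{-3}$, Taylor's formula gives

$$\log Ee^{x\Xi}=x^2/2+O(1),\qquad\tilde E\Xi=x+O(x^{-1}),\qquad\widetilde{\operatorname{Var}}\,\Xi=1+O(x^{-2}).$$

The Berry–Esseen error under $\tilde P$ is $O(x^{-3})$. Thus every interval of length $1/x$ has $\tilde P$-probability at most $C/x$, and $(x,x+1/x]$ has probability at least $c/x$. Insert these bounds into

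$$P\{\Xi>x+y\}=Ee^{x\Xi}\cdot\tilde E[e^{-x\Xi};\Xi>x+y],$$

splitting the range into intervals of length $1/x$. This gives (a) and (b).

For (c), tilt by $e^{x\Xi+x'\Xi'}$. The logarithm of its expectation is $(x^2+x'^2)/2+O(1)$, and the tilted covariance matrix differs from the identity by $O(x^{-2})$. By the two-dimensional Berry–Esseen bound, every rectangle with sides $1/x$ and $1/x'$ has tilted probability at most $C/(xx')+Cx^{-3}\le C'/(xx')$. Summing over such rectangles gives (c). ∎

When $\sigma>0$, put $Z^*(n,h)=Z(n,h)/(n\operatorname{Var}\psi_h)^{1/2}$. By Lemma 1(a), its summands are bounded by $C\tau/\sqrt k\le CL^{-3/2}$. So Lemma 5 applies at levels $x\asymp\sqrt L$. Put also

$$\gamma(z)=1+\int E(|Y|\,|\,U=u_0+tz)\,\nu(dt),\qquad\ell_Q=\int\gamma(z)\,\frac{dz}z,$$

where the last integral is over the bandwidth range of the cell $Q$.

**Lemma 6.** *Let $\sigma>0$ and fix $c_1>0$. For $c_1\sqrt L\le x\le4\sqrt L$,*

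$$P\Big\{\sup_{Q}Z^*(n,h)>x\Big\}\le C(1+\sqrt L\,\ell_Q)\,p(x).$$

*Proof.* We may assume $\ell_Q<\infty$. Cut the bandwidth range into at most $1+\sqrt L\ell_Q$ intervals, each of measure at most $L^{-1/2}$ for $\gamma(z)\,dz/z$. It suffices to prove the bound $Cp(x)$ for one such interval.

Parametrize the interval by $t\in[0,1]$, proportionally to this measure, and let $\xi_t$ be the standardized version of $\psi_h$. Let $n'$ be the last integer in the time range of $Q$. By Lemma 1(a) and (b),

$$\|\xi_t\|_\infty\le C\sqrt{n'}x^{-3},\qquad\|\xi_t-\xi_s\|_\infty\le C\sqrt{n'}x^{-3}|t-s|,\qquad\|\xi_t-\xi_s\|_2\le C|t-s|/x.\tag{14}$$

By continuity we may restrict $t$ to dyadic rationals. Stop at the first $n$ at which $Z^*>x$ for some $t$, and choose such a $t$ measurably. At most $n'/L$ summands remain before time $n'$. By Chebyshev's inequality, the remaining values of $\xi_t$ have sum at least $-2\sqrt{n'/L}$ with conditional probability at least $3/4$. The probability in question is therefore at most $\frac43P\{\sup_tZ_t>y\}$, where $Z_t$ denotes $Z^*$ at time $n'$ and $y=x-C/x$.

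Let $e_l=\sum_{j>l}2j2^{-j}$, so that $e_0=4$. Give the point $t=i2^{-l}$ of level $l$ the parent $t'=\lfloor i/2\rfloor2^{1-l}$. Suppose that $\sup_tZ_t>y$, and follow the ancestors of a point at which $Z_t>y$. Either $\max(Z_0,Z_1)>y-4/x$, which has probability at most $Cp(x)$, or there are $l\ge1$ and a point $t$ of level $l$ with

$$Z_t>y-e_l/x,\qquad Z_{t'}\le y-e_{l-1}/x.$$

In the second case,

$$Z_t+2^l(Z_t-Z_{t'})>y+(2l-4)/x.\tag{15}$$

By (14), the left side has summands bounded by $Cx^{-3}$ and variance

$$1+(2^l+4^l)\|\xi_t-\xi_{t'}\|_2^2\le1+Cx^{-2}.$$

After division by $(1+Cx^{-2})^{1/2}$, the threshold in (15) is at least $x-C'/x+3l/(2x)$. Lemma 5(a) bounds the probability of (15) by $Cp(x)e^{-l}$. Level $l$ has $2^l+1$ points, so these bounds sum to at most $Cp(x)$. ∎

**Proof of Theorem 1.** Lemma 1(a) gives $s_n\to\sigma$. Replacing $Y$ by $-Y$ changes the sign in (2), so we treat only the plus sign.

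*The ratio estimator.* By (10), Lemma 4 and the events $G$, the sequence $m_n(x_0)$ is a.s. bounded. Eventually there are more than $nh+1$ observations on each side of $x_0$. The denominator of $\hat m_n$ is then $\sum_{l\in\mathbb Z}W(l/nh)=nhK_0+O(1)$. Hence $nh(K_0\hat m_n-m_n)=O(1)=o(\sqrt{k/L})$. This error can be absorbed in Lemma 4, so what follows applies to both estimators.

*The case $\sigma=0$.* By (6) and (7), $|Z|\le C\mathcal M(\bar Y-m_0)+o(1)\mathcal M(1)$. Here $NE[(\bar Y-m_0)^2;V\in J]=o(k)$. Lemma 2 gives $P\{\mathcal M(\bar Y-m_0)>\varepsilon\sqrt{kL}\}\le a^{-3}$ for every $\varepsilon>0$ and large $a$. Thus $Z=o(\sqrt{kL})$ a.s., and Lemma 4 gives the assertion.

*Reductions when $\sigma>0$.* The series $\Sigma$ converges for the boundary $3\sqrt{L_n}$. It therefore suffices to treat boundaries with $\phi_n\le3\sqrt{L_n}$. Indeed, the convergence half then shows that $3\sqrt{L_n}$ is crossed only finitely often. So passing from $\phi_n$ to $\min(\phi_n,3\sqrt{L_n})$ changes neither side of (2).

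Put $T_n=(nh)^{1/2}(m_n(x_0)-\tilde m_n(x_0))/s_n$. Apply Lemma 4 with $\varepsilon$ small. It gives a constant $M$ such that, almost surely for large $n$,

$$Z^*(n,h_n)>\phi_n+M/\sqrt L\ \Longrightarrow\ T_n>\phi_n\ \Longrightarrow\ Z^*(n,h_n)>\phi_n-M/\sqrt L.\tag{16}$$

Note that $p(\phi_Q\pm M/\sqrt L)\asymp p(\phi_Q)$.

*Convergence.* Suppose $\Sigma(\phi)<\infty$. For every $z$ we have $\int_0^1\gamma(z)\,du_0\le1+\nu(\mathbb R)E|Y|$. Hence $\int_0^1\sqrt L\,\ell_Q\,du_0$ is bounded uniformly in $Q$. It follows that

$$\sum_Q(1+\sqrt L\,\ell_Q)p(\phi_Q)<\infty$$

for a.e. $u_0$. At such points, Lemma 6, the Borel–Cantelli lemma and (16) give $T_n\le\phi_n$ eventually, almost surely.

*Divergence.* Suppose $\Sigma(\phi)=\infty$. In each visited cell choose $n_Q$ attaining $\phi_Q$, and put

$$Z_Q=Z^*(n_Q,h_{n_Q}),\qquad x_Q=\phi_Q+M/\sqrt L,\qquad\Omega_Q=\{Z_Q>x_Q\}.$$

By Lemma 5, $P(\Omega_Q)\asymp p(\phi_Q)$.

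Consider two cells $Q,Q'$ in squares $(a,b),(a',b')$ with $a\le a'$. Let $n,n'$ and $h,h'$ be their chosen sample sizes and bandwidths, and let $\psi,\psi'$ be the corresponding functions. Put $d=|a-a'|+|b-b'|$. By Lemma 1(a), $|\operatorname{Cov}(\psi,\psi')|\le C\min(h,h')$. Hence the correlation $\rho$ of $Z_Q$ and $Z_{Q'}$ satisfies

$$\rho=\Big(\frac{\min(n,n')}{\max(n,n')}\Big)^{1/2}\operatorname{corr}(\psi,\psi'),\qquad|\rho|\le Ce^{-d/2}.\tag{17}$$

Keep only the squares in one residue class of $(a,b)$ modulo a large fixed integer, choosing a class on which the series still diverges. Then $|\rho|\le1/2$ whenever $d>0$. We distinguish three kinds of pairs, with $L=\log a$.

(I) $d<L$. Put $\rho_+=\max(\rho,0)$ and $x=\min(x_Q,x_{Q'})$. On $\Omega_Q\cap\Omega_{Q'}$,

$$\frac{Z_Q+Z_{Q'}}{(2+2\rho_+)^{1/2}}>x\Big(1+\frac{1-\rho_+}4\Big).$$

Lemma 5(a) gives

$$P(\Omega_Q\cap\Omega_{Q'})\le C(P(\Omega_Q)+P(\Omega_{Q'}))e^{-cL(1-\rho_+)}.$$

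A given cell belongs to $O(L^{7/2})$ such pairs with $d>0$, and for each of them the exponential factor is at most $e^{-cL/2}$.

If $d=0$, suppose the cells are $i$ columns and $j$ rows apart. Then (17) and Lemma 1(c) give $L(1-\rho_+)\ge c(i+j^2)-C$. The exponential factors are therefore summable over $i$ and $j$, uniformly in the square.

So within any finite family of cells, the pairs of type (I) contribute at most $C\sum P(\Omega_Q)$ to the double sum.

(II) $d\ge L$ and $a'<2a$. Here $x_Q\asymp x_{Q'}$ and $|\rho|\le Ce^{-L/2}$. Lemma 5(c) gives $P(\Omega_Q\cap\Omega_{Q'})\le CP(\Omega_Q)P(\Omega_{Q'})$.

(III) $a'\ge2a$. Write $Z_{Q'}=Z_1+Z_2$, where $Z_1$ contains the first $n$ observations. Then $Z_2$ is independent of $\Omega_Q$. Chebyshev's inequality and Lemma 5(a) give

$$\begin{aligned}P(\Omega_Q\cap\Omega_{Q'})&\le P\{Z_1>1/x_{Q'}\}+P(\Omega_Q)P\{Z_2>x_{Q'}-1/x_{Q'}\}\\&\le x_{Q'}^2\,n/n'+CP(\Omega_Q)P(\Omega_{Q'}).\end{aligned}$$

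The first term is $O(e^{-a'/2}\log a')$, whereas $P(\Omega_Q)P(\Omega_{Q'})\ge c(a')^{-10}$. So the bound in (II) holds here too.

The Kochen–Stone lemma now shows that infinitely many $\Omega_Q$ occur with positive probability. By (16), $P\{T_n>\phi_n\text{ i.o.}\}>0$. This event is invariant under finite permutations of the observations. By the Hewitt–Savage law its probability is one. ∎

**Remark 3.** We finish by showing that two of the hypotheses are essential. In part (a) below, $\sigma^2$ is exactly the untruncated value of $h^{-1}\operatorname{Var}\psi_h$. For $\beta\ge3$ and $c>3$, Theorem 2 shows that the event in (a) has probability zero at almost every point.

Part (b) satisfies (H1)–(H3), and so it contradicts the Corollary of Theorem 1 in [13]. Its mechanism is the known failure of averages over short, off-center intervals to converge; compare [3].

**Theorem 4.** (a) *Let $Y$ be bounded and independent of $X$, with $EY=0$ and $EY^3>0$. Let $K\ge0$ satisfy (K), and let $nh_n=L_n^\beta$ with $2<\beta<3$. Then $\tilde m_n(x_0)=0$, and for every real $c$ and every $x_0$ with $0<F(x_0)<1$,*

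$$P\{(nh)^{1/2}m_n(x_0)>\sigma(2L_n+c\log L_n)^{1/2}\ \text{i.o.}\}=1.$$

(b) *Let $K=\frac12\mathbf1_{(-1,1)}$, let $h_n=n^{-1/5}$, and let $X$ be uniform on $[0,1]$. There is a function $m\ge0$ such that $Y=m(X)$ has all moments finite and, for a.e. $x_0$,*

$$\limsup_{n\to\infty}(nh/L_n)^{1/2}(m_n(x_0)-\tilde m_n(x_0))=\infty\quad\text{a.s.}$$

*Proof.* (a) Take $n_j=\lceil\exp(j\log^2j)\rceil$. At $n=n_j$, write $k=nh$ and $\phi^2=2L_n+c\log L_n$.

By exchangeability, the probability that one of the first $n_{j-1}$ observations has $|R_i|\le k+1$ is at most $(2k+3)n_{j-1}/n_j$. This is summable. So eventually $km_n(x_0)$ equals the same rank-weighted sum computed from the observations $n_{j-1}<i\le n_j$ alone. These sums are independent.

Outside events of summable probability, the $j$-th block has more than $k+1$ observations on each side of $x_0$. Conditionally on its covariates, the sum divided by $\sigma\sqrt k$ then has the law of $\Xi=\sum_{l\in\mathbb Z}W(l/k)Y_l/(\sigma\sqrt k)$, where the $Y_l$ are independent copies of $Y$. For $1\le\lambda\le2\phi$,

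$$\Lambda(\lambda):=\log Ee^{\lambda\Xi}=\lambda^2/2+\eta\lambda^3+O(\lambda^4/k),\qquad 0<\eta\asymp k^{-1/2},$$

and the corresponding expansions hold for $\Lambda'$ and $\Lambda''$.

Choose $\lambda$ with $\Lambda'(\lambda)=\phi$. Then $\lambda=\phi+O(\phi^2/\sqrt k)$. Since $\phi^4/k\to0$, we get $\Lambda(\lambda)-\lambda\phi=-\phi^2/2+\eta\phi^3+o(1)$. Tilt by $e^{\lambda\Xi}$ as in Lemma 5. The Berry–Esseen error is $O(k^{-1/2})=o(1/\phi)$, so for large $j$

$$P\{\Xi>\phi\}\ge c_1p(\phi)\exp(c_1L_n^{(3-\beta)/2})\ge1/j.$$

The last step uses $L_n=\log j+O(\log\log j)$. The second Borel–Cantelli lemma proves (a).

(b) Let $E_j=[0,1]\cap\bigcup_{l\ge0}[l2^{-j},l2^{-j}+8^{-j}]$ and $m=\sum_{j\ge1}j\mathbf1_{E_j}$. The set $E_j$ has measure $4^{-j}$, so $m\in L^q$ for every finite $q$.

Let $x_0\in(0,1)$ be a Lebesgue point of $m^2$, and put $\delta=8^{-j}/2$. Consecutive bandwidths of order $2^{-j}$ differ by $O(2^{-6j})$. For large $j$ there is therefore an $n=n_j$ such that

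$$2^{-j}\le h\le3\cdot2^{-j},\qquad[x_0+h,x_0+h+\delta]\subset E_j.$$

With $k=nh$ we have $n\delta\asymp\sqrt k$. By the central limit theorem, with probability at least some $c_0>0$, each of the intervals $[x_0-h,x_0]$ and $(x_0,x_0+h+\delta]$ contains fewer than $k$ observations. On this event all these observations receive weight $1/2$, so

$$2km_n(x_0)\ge\sum_{i\le n}Y_i\mathbf1\{x_0-h\le X_i\le x_0+h+\delta\}.$$

The right side has mean at least $2k\tilde m_n(x_0)+jn\delta$ and variance $O(k)$. By Chebyshev's inequality, $k(m_n(x_0)-\tilde m_n(x_0))\ge jn\delta/4$ with probability at least $c_0-O(j^{-2})$.

Since $L_{n_j}\sim\log j$, the upper limit in (b) is infinite with probability at least $c_0$. The Hewitt–Savage law raises this probability to one. ∎
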